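# The Price of Benchmarking Observational Studies under Two Censoring Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An observational study can be benchmarked against a randomized trial by testing whether their outcome distributions agree. For right-censored outcomes, Demirel et al. (2024) gave one test whose null hypothesis is correct under two models: independent censoring, and *global* censoring, where drop-out depends on the event time through a mechanism shared by the studies. We determine how much power validity under both models must cost.

Suppose that, under the alternative, every event time is observed with probability at least $\eta>0$. We show that under global censoring, equal Kaplan–Meier limits then force equal event-time distributions, although both limits may be biased. This fails without a uniform bound $\eta$. We next consider one covariate–treatment stratum, with $n$ patients equally likely to come from either study and $K$ possible event times, where $\log n\lesssim K\le n^{3/2}$. For tests whose level holds uniformly over both models, we find the minimax total variation separation up to constants (up to logarithms at two values of $\eta$). For polylogarithmic $K$ it is $n^{-\min\{\theta_\eta,1/2\}}$ up to logarithms, whereas either model alone permits $n^{-1/2}$. The explicit exponent $\theta_\eta$ is below $1/2$ exactly when $\eta<5/32$, and tends to zero with $\eta$.

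## 1 INTRODUCTION

An observational study (OS) can reach patients and sample sizes that a randomized controlled trial (RCT) cannot, but its causal interpretation rests on assumptions that its own data cannot confirm. When an RCT covers part of the same population, those assumptions predict that the two studies agree there. Hussain et al. (2022, 2023) turned this prediction into falsification tests, first for subgroup effects and then for the conditional average treatment effect (CATE). De Bartolomeis et al. (2024) used the comparison to bound the strength of hidden confounding.

Demirel et al. (2024) extended falsification to right-censored outcomes. They constructed a censoring-doubly-robust (CDR) signal that has conditional mean zero when the OS is valid and censoring is conditionally independent of the event time. They then introduced *global censoring*, which allows arbitrary dependence on the event time provided that it is the same in both studies, and proved that the same signal still has mean zero. An analyst can therefore use one test without deciding which model is true.

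These results concern false rejections. They leave open which violations such a test can detect, and there is a specific reason for concern. Data with equal observed hazards in the two studies can be explained by a valid OS under independent censoring (Tsiatis, 1975), so the test must accept them. If a shared dependent mechanism can give two different distributions nearly the same observed hazards, no better signal or kernel will recover the lost power.

**Our Contributions** We determine how far this concealment can go. In Section 3.1 we show that it can be complete if event times are only required to be observed with positive probability. If that probability is at least $\eta>0$, complete concealment is impossible. For continuous event times, we bound the distance between the distributions by a power of the distance between the observed hazards, and the power is optimal for $\eta<1/2$. The main tool is a Hardy-type inequality for risk sets under arbitrary dependent censoring.

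In Section 3.2 we obtain matching minimax bounds for one stratum with event times on a grid. The lower bound already holds for differences in the CATE. The upper bound is attained by a test that has finite-sample level under both models and does not use $\eta$. Table 1 summarizes the rates.

| Level is required under | $\eta<5/32$ | $\eta\ge 5/32$ |
|---|---|---|
| independent censoring only | $n^{-1/2}$ | $n^{-1/2}$ |
| global censoring only | $n^{-1/2}$ | $n^{-1/2}$ |
| both models | $n^{-\theta_\eta}$, with $\theta_\eta<1/2$ | $n^{-1/2}$ |

*Table 1: Smallest uniformly detectable total variation distance, up to logarithmic factors, in the setting of Theorem 4 with polylogarithmically many event times.*

## 2 NOTATION AND BACKGROUND

**Notation** Let $S=0$ indicate the RCT and $S=1$ the OS. A patient has an event time $Y\ge0$ and a censoring time $C\ge0$. We observe $S$, $\tilde Y=\min(Y,C)$ and $\Delta=\mathbf 1\{Y\le C\}$.

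The validity assumptions of Demirel et al. (2024) imply that the law of $Y$ given covariates $X$ and treatment $A$ is the same in both studies. We work within one stratum of $(X,A)$ and take $P(S=1)=1/2$. Write $F_s$ for the law of $Y$ given $S=s$, and $\mu_s$ for its mean. Put $F=(F_0+F_1)/2$. The null hypothesis is $F_0=F_1$, and $\mathrm{TV}$ denotes total variation distance.

Our negative results carry over to the full problem. Take $X$ constant, randomize $A$, and give the control arms a common uncensored outcome law. The two CATEs then differ by $\mu_1-\mu_0$.

**Censoring Models** The first two assumptions are those of Demirel et al. (2024).

**Assumption 1** (*Independent censoring*). $Y\perp C\mid S$, and $P(Y>t\mid S=s)>0$ implies $P(C>t\mid S=s)>0$.

**Assumption 2** (*Global censoring*). $C\perp S\mid Y$.

The third quantifies follow-up. In testing problems we impose it only on alternatives.

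**Assumption 3** (*Follow-up at level $\eta\in(0,1)$*). $P(C\ge Y\mid Y,S)\ge\eta$ almost surely.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\eta$.

**Observed Hazards** Define
$$R_s(t)=P(\tilde Y\ge t\mid S=s),\qquad M_s(dt)=P(\tilde Y\in dt,\Delta=1\mid S=s),$$
and let $R$ and $M$ be their averages over $s$. The observed hazard in study $s$ is $M_s/R_s$, and its product integral is the limit of the Kaplan–Meier estimator. We compare the observed hazards through the signed measure
$$D=\frac{R_0M_1-R_1M_0}{2R},$$
which is proportional to the drift of the log-rank process. Let $\|D\|$ be the total mass of $|D|$, and note that $|D|\le 2M$.

Equal Kaplan–Meier limits give $D=0$. So does $F_0=F_1$ under either censoring model. Under Assumption 1 the observed hazards are the true ones, and under Assumption 2 the two observed laws coincide.

**Falsification Without Censoring** We use the following result of Chan et al. (2014, Theorem 1), whose lower bound builds on Paninski (2008) and Valiant (2011).

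**Fact 1.** *Let $p_0,p_1$ be unknown laws on $K$ symbols, and put $N^*=\max\{K^{2/3}\epsilon^{-4/3},K^{1/2}\epsilon^{-2}\}$. With $O(N^*)$ draws from each law, one can distinguish $p_0=p_1$ from $\mathrm{TV}(p_0,p_1)\ge\epsilon$ with both error probabilities at most $1/3$. There are absolute constants $c_0>0$, $\epsilon_0\in(0,1/2]$ and $K_0$ such that fewer than $c_0N^*$ draws do not suffice when $\epsilon\le\epsilon_0$ and $K\ge K_0$.*

The corresponding separation rate is
$$r_K(N)=\Big(\frac{K^{1/2}}N\Big)^{1/2}+\Big(\frac{K^{2/3}}N\Big)^{3/4}.$$
A majority vote over batches reduces both errors to $\beta<1/3$ at separation $O(\log(1/\beta)\,r_K(N))$. We call this the *closeness test with error $\beta$*. If its separation exceeds one, it never rejects.

## 3 LIMITS OF CENSORED FALSIFICATION

We first ask what the observed hazards reveal under global censoring, and then how many patients are needed to see it. All proofs are in Appendix A.

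### 3.1 Falsification from Observed Hazards

Positivity of follow-up alone gives no protection, even against the largest possible discrepancy.

**Proposition 1.** *For every $\epsilon>0$ there are two laws with $Y\in[0,1]$ and the same distribution of $(S,\tilde Y,\Delta)$ such that*

- *the first satisfies Assumption 1 and $F_0=F_1$;*
- *the second satisfies Assumption 2, $P(C\ge Y\mid Y)>0$ almost surely, and $\mu_1-\mu_0>1-\epsilon$.*

Every test rejects with the same probability under these two laws, at every sample size. Thus even pointwise asymptotic validity under independent censoring rules out consistency under global censoring. A test that assumed global censoring alone would detect the second law, because its observed event times differ between the studies.

Assumption 3 changes the answer. Put $\kappa=\eta/(1-\eta)$ and define
$$\rho(q)=\frac{q-1}{q(1+\kappa q)},\qquad \theta_\eta=\inf_{q>1}\frac{\log(1/\rho(q))}{\log q}.\tag{1}$$

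**Lemma 1.** *For $\eta\ge1/2$ we have $\theta_\eta=1$. For $\eta<1/2$ the infimum is attained, lies in $(0,1)$, is strictly increasing in $\eta$, and tends to zero as $\eta\to0$. Moreover, $\theta_{5/32}=1/2$.*

For example, $\theta_{0.05}\approx0.23$, $\theta_{0.1}\approx0.37$ and $\theta_{0.25}\approx0.68$.

The next inequality says that a function is nearly constant if it is close to its own average over each risk set. Time runs backwards on the quantile scale, with $U$ representing the event time and $V$ the end of follow-up.

**Theorem 1** (*Risk-set inequality*). *Let $U$ be uniform on $(0,1)$, let $U\le V\le1$, and suppose $P(V=U\mid U)\ge\eta$. Let $\theta\in(0,1)$ satisfy $\theta\le\theta_\eta$. Then for every bounded measurable $h$,*
$$\int_0^1\big|h(u)-\mathbb Eh(U)\big|\,du\le\frac{3}{\eta^2(1-\theta)}\int_0^1\big|h(u)-\mathbb E[h(U)\mid V\le u]\big|\,u^{\theta-1}du .$$

*Proof Sketch.* After discretization, we follow the effect of one discrepancy on all subsequent risk-set averages. We represent these averages as expected colors in a random copying process. The effect persists only while two colors coexist. We construct a potential for the disagreeing set that is a supermartingale for every censoring mechanism, provided that $\rho(q)\le q^{-\theta}$ for all $q$. ∎

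Under global censoring, $D$ measures exactly such a discrepancy for the relative density of the two studies. This gives the following result.

**Theorem 2.** *Suppose that Assumptions 2 and 3 hold.*

1. *$D=0$ if and only if $F_0=F_1$. In particular, equal Kaplan–Meier limits imply equal event-time distributions.*
2. *If $F$ is continuous, $\theta\in(0,1)$ and $\theta\le\theta_\eta$, then*
$$\mathrm{TV}(F_0,F_1)\le\frac{3}{\eta^3(1-\theta)}\int R^{\theta-1}\,d|D|\le\frac{9}{\eta^3\theta(1-\theta)}\,\|D\|^{\theta}.\tag{2}$$
3. *If $\eta<1/2$ and $\theta>\theta_\eta$, no bound $\mathrm{TV}(F_0,F_1)\le\mathrm{const}\cdot\|D\|^\theta$ holds over all such laws with continuous $F$.*

No copula model or smoothness of the censoring mechanism is required.

### 3.2 Falsification in Finite Samples

Suppose now that $Y\in\{1/K,\dots,1\}$ and $C\in\{0,1/K,\dots,1\}$, and that we observe $n$ independent patients. Tests may be randomized. Throughout this section,
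$$\Gamma_\eta\log(2n)\le K\le n^{3/2},\tag{3}$$
where $\Gamma_\eta$ is a sufficiently large constant depending only on $\eta$.

**Theorem 3** (*Lower bound*). *Let $\eta<1/2$ and assume (3). Consider any test that rejects with probability at most $0.05$ under every law on the grid satisfying Assumption 1 and $F_0=F_1$. There is a law on the grid satisfying Assumptions 2 and 3, with*
$$|\mu_1-\mu_0|\gtrsim\big(K^{2/3}/n\big)^{\theta_\eta},$$
*under which the test rejects with probability less than $0.1$.*

*Proof Sketch.* We hide a hard instance of Fact 1 among the latest event times, which have mass $\delta\asymp K^{2/3}/n$. Moving backwards in time, we add atoms whose masses grow by a factor $q$. A fraction $1-\eta$ of each atom is censored two event times early. Equality of the observed hazards then produces an imbalance between the studies that oscillates and shrinks by a factor $\rho(q)$ per atom. For the best $q$, it still has size $\delta^{\theta_\eta}$ at the earliest atom, which has constant mass. ∎

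Inequality (2) suggests how to match this bound. Late discrepancies receive large weights, so the longest-followed patients should be examined separately. Algorithm 1 does this at dyadic scales, using pairwise comparisons of the kind introduced by Gehan (1965).

> **Algorithm 1** Testing $F_0=F_1$ under independent or global censoring
>
> **Input:** $(S_i,\tilde Y_i,\Delta_i)_{i\le n}$ and $K$. Set $J=\lfloor\log_2(n/K^{2/3})\rfloor$.
>
> 1. Move each observed event earlier, and each censoring later, by an independent uniform amount in $(0,1/(2K))$.
> 2. For $j=0,\dots,J$, keep the $n_j=\lfloor n2^{-j}\rfloor$ patients with the longest follow-up. In the order of their indices, form $2\lfloor n_j/4\rfloor$ disjoint ordered pairs. Label the first half of the pairs $s=0$ and the second half $s=1$.
> 3. A pair labeled $s$ emits the symbol $k$ if its first patient is in study $s$ and has an observed event originally at $k/K$, while its second patient is in study $1-s$ and is followed for longer. Otherwise it emits $0$.
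> 4. For each $j$, compare the two samples of symbols using the closeness test with error $\beta_j=2^{-\min(j,J-j)}/200$.
> 5. Reject if any of these tests rejects.

Let $\mathcal I$ and $\mathcal G$ be the classes of laws on the grid that satisfy Assumptions 1 and 2, respectively. For a class $\mathcal M$, let $\varepsilon(\mathcal M)$ be the infimum of the values $\varepsilon$ for which some test rejects

- with probability at most $0.05$ under every law in $\mathcal M$ with $F_0=F_1$;
- with probability at least $0.95$ under every law in $\mathcal M$ that satisfies Assumption 3 and $\mathrm{TV}(F_0,F_1)>\varepsilon$.

**Theorem 4** (*Minimax rates*). *Fix $\eta\in(0,1)$ and assume (3). Then*
$$\varepsilon(\mathcal I)\asymp\varepsilon(\mathcal G)\asymp r_K(n).$$
*If $\theta_\eta\notin\{1/2,3/4\}$, then*
$$\varepsilon(\mathcal I\cup\mathcal G)\asymp r_K(n)+\big(K^{2/3}/n\big)^{\theta_\eta},$$
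*and Algorithm 1 attains this rate. At the two exceptional values, the same lower bound holds, and the upper bound holds with an extra factor $\log^2(2n)$.*

For $\eta<5/32$ the second term dominates. Since $|\mu_1-\mu_0|\le\mathrm{TV}(F_0,F_1)$, Theorems 3 and 4 then also give the rate $(K^{2/3}/n)^{\theta_\eta}$ when alternatives are separated by their difference in means.

For instance, take $\eta=0.05$ and polylogarithmic $K$. Up to logarithms, detecting a discrepancy $\varepsilon$ takes $\varepsilon^{-2}$ patients if the censoring model is known, and about $\varepsilon^{-4.4}$ if the test must be valid under both.

## 4 RELATED WORK IN SURVIVAL ANALYSIS

Tsiatis (1975) showed that independent censoring can reproduce the observed law of a dependent model, and our null laws use his construction. Peterson (1976) gave sharp bounds on a survival function under unrestricted dependence. Slud and Byar (1988) showed that dependent competing risks can reverse the apparent effect of a risk factor. Wang et al. (2025) bound the CATE under informative censoring. Here the two groups share the law of $C$ given $Y$, and the question is how much distortion that constraint still permits.

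Another line of work restores identification through a copula (Zheng and Klein, 1995). Tedesco (2026) identifies an Archimedean copula from a covariate that affects censoring but not the event time. Under global censoring, $S$ plays the opposite role. It acts as a shadow variable, as in d'Haultfœuille (2010) and Miao and Tchetgen Tchetgen (2016); see Chen et al. (2026) for partial identification with such variables. Those works target the latent law or its mean within the shadow-variable model. We test equality while also requiring validity outside that model.

Without censoring, the map from $h$ to $h-\mathbb E[h(Y)\mid Y\ge\cdot\,]$ is the operator studied by Ritov and Wellner (1988) and Efron and Johnstone (1990). For continuous $F$ it is an isometry on centered square-integrable functions. Klaassen and Wellner (2021) describe its connection with Hardy's inequality. Theorem 1 controls the inverse of this operator when dependent censoring distorts the risk sets. Representing iterated averages by random copying is a standard idea from the voter model (Holley and Liggett, 1975). To our knowledge, the potential in Lemma A.3 and the exponent (1) are new.

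## 5 CONCLUSION

A test that is valid under independent censoring can also be consistent under global censoring, provided that follow-up probabilities are bounded away from zero. On grids of polylogarithmic size, validity under both models has a polynomial cost exactly when that bound is below $5/32$.

Our upper bounds concern one stratum and Algorithm 1. They do not cover continuous covariates or give a power guarantee for the CDR test. The null laws in Theorem 3 satisfy the support condition of Demirel et al. (2024), but have very small follow-up probabilities at late times. The theorem therefore does not apply to tests that give up validity under such laws.

# Appendix

## A PROOFS

We begin with the discrete form of Tsiatis's construction.

**Lemma A.1.** *Consider an observed law whose event times form a finite or infinite increasing sequence in $(0,1]$, and whose censoring times belong to that sequence or equal $0$. Suppose that at each event time $t$ we have $R_0(t)R_1(t)>0$ and a common observed hazard $\lambda(t)$, with $\prod_t(1-\lambda(t))=0$. Then the observed law is generated by a law satisfying Assumption 1 and $F_0=F_1$.*

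*Proof.* Give $Y$ the hazards $\lambda$ in both studies. In study $s$, take $C$ independent of $Y$, with hazard
$$\frac{P(\tilde Y=t,\Delta=0\mid S=s)}{R_s(t)-M_s\{t\}}$$
at $t$, where $0/0=0$. Put any remaining mass of $C$ at $1$. Induction over the times shows that this reproduces the observed law.

If $P(Y>t)>0$, some event time follows $t$, and $R_s$ is positive there. Hence the finitely many censoring hazards up to $t$ are all below one, and $P(C>t\mid S=s)>0$. ∎

**Lemma A.2.** *For a law on the grid, Step 1 of Algorithm 1 produces data from a model with continuous $Y$ and $C$. It preserves $\mathrm{TV}(F_0,F_1)$, the relation $Y\perp C\mid S$, and Assumptions 2 and 3. In the new model, let $a_s$ be the density of $M_s$, and put $\chi=a_1R_0-a_0R_1$. Then $\chi$ is constant on each window $W_k=((k-\frac12)/K,\,k/K)$ and zero elsewhere. It vanishes on $W_k$ if the original observed hazards agree at $k/K$.*

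*Proof.* Subtract a uniform variable on $(0,1/(2K))$ from $Y$, and add an independent one to $C$. This leaves $\Delta$ unchanged and gives the data of Step 1. The original times can be recovered by rounding, so the listed properties are preserved.

On $W_k$ there is no censoring and $a_s$ is constant. Thus $R_s'=-a_s$ and $\chi'=0$ there. At the left end of $W_k$, $\chi$ is $2K$ times the original value of $R_0M_1-R_1M_0$ at $k/K$. ∎

Both of our constructions specify finite measures $\nu_0,\nu_1$ for $Y$ and one censoring kernel, and then normalize $\nu_s$ to obtain $F_s$. Assumption 2 holds automatically. Extend each $\nu_s$ to $(Y,C)$ using the kernel. For an event $E$, define
$$\text{mass}(E)=\frac{\nu_1(E)+\nu_0(E)}2,\qquad \text{balance}(E)=\frac{\nu_1(E)-\nu_0(E)}{\nu_1(E)+\nu_0(E)} .$$
The balance of a disjoint union is the mass-weighted average of the balances.

If $\{Y=t,C\ge t\}$ and $\{Y>t,C\ge t\}$ have the same balance in $(-1,1)$, the observed hazards agree at $t$. Their common value is the mass of the first event divided by the mass of the union. Below, $\pm$ means $+$ for $s=1$ and $-$ for $s=0$.

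### A.1 Proposition 1

*Proof.* Fix $\zeta\in(0,1/4)$. Let $t_0=0$, $t_1=\zeta$, and $t_i=1-\zeta/i$ for $i\ge2$. Put $b_i=1-\zeta2^{-i}$ and $h_i=(-1)^ib_i$. Define
$$f_1=f_2=1,\qquad f_3=\zeta,\qquad f_{i+3}=f_{i+2}(b_{i+2}-b_i)/8\quad(i\ge1).$$
The tail sums $u_i=\sum_{l\ge i}f_l$ satisfy $u_i\le2f_i$ for $i\ge3$. Hence $4u_{i+3}\le f_{i+2}(b_{i+2}-b_i)$.

Set $\pi_1=1$, and define $\pi_{i+1}$ by
$$\pi_{i+1}f_{i+1}=\frac{\sum_{l\ge i+2}f_l(h_l-h_i)}{h_i-h_{i+1}}.\tag{4}$$
Multiply the numerator and denominator by $(-1)^i$. The denominator then lies in $[1,2]$. The numerator is within $2u_{i+3}$ of $f_{i+2}(b_{i+2}-b_i)$, so it lies in $[2u_{i+3},f_{i+2}]$. Therefore
$$u_{i+3}\le\pi_{i+1}f_{i+1}\le f_{i+2},\tag{5}$$
and in particular $0<\pi_{i+1}\le1$.

Let $\nu_s\{t_i\}=f_i(1\pm h_i)$ for $i\ge1$. Given $Y=t_i$, set $C=1$ with probability $\pi_i$, and $C=t_{i-2}$ otherwise. The event $\{Y>t_i,C\ge t_i\}$ consists of a fraction $\pi_{i+1}$ of atom $i+1$ and all later atoms. By (4) its balance is $h_i$, so the observed hazards agree at every $t_i$. By (5), for $i\ge2$ their common value is
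$$\frac{\pi_if_i}{\pi_if_i+\pi_{i+1}f_{i+1}+u_{i+2}}\ge\frac13 .$$
Lemma A.1 now supplies the first law of the proposition. As $\zeta\to0$, both $F_0\{t_1\}$ and $F_1\{t_2\}$ tend to one, so $\mu_1-\mu_0\to1$. ∎

### A.2 Lemma 1

*Proof.* The ratio in (1) is positive and continuous in $q$, and strictly increasing in $\kappa$. It tends to infinity as $q\downarrow1$ and to one as $q\to\infty$. It is below one exactly when $q-1>1+\kappa q$, which is possible exactly when $\kappa<1$. This gives the claims about attainment, range and monotonicity. Taking $q=\kappa^{-1/2}$ shows that $\theta_\eta\to0$.

With $q=z^2$, the inequality $\rho(q)\le q^{-1/2}$ reads $\kappa z^3-z^2+z+1\ge0$. For $\eta=5/32$ we have $\kappa=5/27$, and
$$\tfrac5{27}z^3-z^2+z+1=\tfrac1{27}(z-3)^2(5z+3).$$
So the inequality holds for all $q>1$, with equality at $q=9$. ∎

### A.3 Theorem 1

Put $\alpha=1-\theta$. The condition $\theta\le\theta_\eta$ is equivalent to
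$$(q-1)q^{-\alpha}\le1+\kappa q\qquad\text{for all }q\ge1.\tag{6}$$
For a finite union $B$ of bounded intervals in $(0,\infty)$, with length $|B|$, define
$$\ell_B(\gamma)=\int_{B\cap(\gamma,\infty)}\frac{dz}z,\qquad \omega_B(\gamma)=\big(\gamma e^{\ell_B(\gamma)}\big)^{-\alpha},\qquad \Psi(B)=\int_B\omega_B(\gamma)\,d\gamma .$$
We call $\int_B dz/z$ the logarithmic length of $B$, and we ignore endpoints of intervals.

**Lemma A.3.**

(a) *$\omega_B(\gamma)\ge(\gamma+|B|)^{-\alpha}$.*

(b) *$\Psi(B)\le|B|^\theta$. If $B\subset(G,\infty)$ with $G>0$, then $\Psi(B)\le|B|(G+|B|)^{-\alpha}$.*

(c) *Let $g>0$, let $B,B'\subset(g,\infty)$ be disjoint, and put $u=g+|B|+|B'|$. Then*
$$\Psi(B')\le\Psi(B)+(g+\kappa u)\,\omega_B(g).$$

*Proof.* Since $1/z$ is decreasing, $e^{\ell_B(\gamma)}\le(\gamma+|B|)/\gamma$. This gives (a).

For $B\subset(G,\infty)$ with $G\ge0$, Hölder's inequality gives
$$\Psi(B)\le|B|^\theta\Big(\int_B\gamma^{-1}e^{-\ell_B(\gamma)}d\gamma\Big)^\alpha=|B|^\theta\big(1-e^{-\ell_B(G)}\big)^\alpha .$$
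The last bracket is at most one, and at most $|B|/(G+|B|)$ when $G>0$. This proves (b).

For (c), we parametrize sets by logarithmic length. If $E\subset(g,\infty)$ has logarithmic length $\ell$, let $z_E(s)$ be the point below which $E$ has logarithmic length $s$. Then $z_E(s)\ge ge^s$, and
$$|E|=\int_0^\ell z_E(s)\,ds,\qquad \Psi(E)=\int_0^\ell z_E(s)^\theta e^{-\alpha(\ell-s)}ds.\tag{7}$$

Let $\ell$ and $\ell'$ be the logarithmic lengths of $B$ and $B'$, and put $G=ge^\ell$. Then $\omega_B(g)=G^{-\alpha}$. Substituting $z_B(s)\ge ge^s$ in (7) gives $\Psi(B)\ge(G-g)G^{-\alpha}$. Hence
$$\Psi(B)+(g+\kappa u)\omega_B(g)\ge(G+\kappa u)G^{-\alpha}.\tag{8}$$

Split $B\cup B'$ into a lower part $E_1$ of logarithmic length $\ell$ and an upper part $E_2$ of logarithmic length $\ell'$. Below $z_{E_2}(s)$ the union has logarithmic length $\ell+s$, of which at least $s$ belongs to $B'$. Thus $z_{B'}\le z_{E_2}$ almost everywhere, and $\Psi(B')\le\Psi(E_2)$ by (7).

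We also have $E_2\subset(G,\infty)$ and $|E_1|\ge G-g$, so $G+|E_2|\le u$. Apply (b) and (6) with $q=1+|E_2|/G$:
$$\Psi(B')\le G^\theta(q-1)q^{-\alpha}\le G^\theta(1+\kappa q)\le(G+\kappa u)G^{-\alpha}.$$
Together with (8), this proves (c). ∎

*Proof of Theorem 1.*

**Step 1: Discretization.** Fix $L\ge2$ and divide $(0,1)$ into $L$ equal cells. For $l\le i\le L$, put
$$v_{i,l}=\frac{P(V\le i/L\mid\lceil LU\rceil=l)-\eta}{1-\eta}.$$
These numbers lie in $[0,1]$, are nondecreasing in $i$, and satisfy $v_{L,l}=1$. Set $v_{l-1,l}=0$, $g_0=0$ and $g_i=\sum_{l\le i}v_{i,l}$. For $x\in\mathbb R^L$, let
$$m_i(x)=\mathbb E\big[x_{\lceil LU\rceil}\mid V\le i/L\big]=\frac{\sum_{l\le i}(\kappa+v_{i,l})x_l}{g_i+\kappa i}.$$

For $j\ge2$, define $H=H^{(j)}\in\mathbb R^L$ recursively by
$$H_1=0,\qquad H_i=m_{i-1}(H)+\mathbf 1\{i=j\}.\tag{9}$$
By induction on the coordinates, every $x$ has the expansion
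$$x=x_1\mathbf 1+\sum_{j\ge2}\big(x_j-m_{j-1}(x)\big)H^{(j)}.\tag{10}$$
Steps 2–4 prove that
$$\sum_{i=1}^L\big|H^{(j)}_i-m_L(H^{(j)})\big|\le\frac3{\eta^2\alpha}\Big(\frac Lj\Big)^\alpha.\tag{11}$$

**Step 2: A copying process.** Fix $j$. Partition $(g_{i-1},g_i]$ into intervals $I_{i,l}$, $l\le i$, of lengths $v_{i,l}-v_{i-1,l}$. We say that cell $l$ *owns* these intervals. Each cell owns total length one.

A *leader* starts with color $0$. Stage $i=1,\dots,L$ has three moves.

1. Cell $i$ permanently receives the leader's current color. The exception is cell $j$, which receives color $1$.
2. The leader copies the color of cell $i$ with probability $\kappa/(g_{i-1}+\kappa i)$.
3. A pointer $g$ moves at unit speed from $g_{i-1}$ to $g_i$. At Poisson rate $1/(g+\kappa i)$, the leader copies the color of the owner of $g$.

All coins and Poisson clocks are independent. Let $y$ be the leader's expected color, and let $H_l$ be the expected color of cell $l$. The second move gives
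$$(g_{i-1}+\kappa i)\,y_{\rm new}=(g_{i-1}+\kappa(i-1))\,y_{\rm old}+\kappa H_i .$$
During the third move, $\frac d{dg}[(g+\kappa i)y]=H_l$ on $I_{i,l}$. By induction, $y=m_i(H)$ at the end of stage $i$, so $H$ solves (9).

Consequently, the left side of (11) is at most the expected number of cells whose color differs from the leader's final color.

**Step 3: A supermartingale.** Call a change of the leader's color a *flip*. Let $\tau\ge j$ be the stage of the first flip, with $\tau=\infty$ if there is none. Before that flip, only cell $j$ can have color $1$. Thus for $i\ge j$,
$$P(\tau=i)\le\frac1i\Big(\mathbf 1\{i=j\}+\frac{|I_{i,j}|}\kappa\Big).$$
Since $1+1/\kappa=1/\eta$, it follows that
$$\mathbb E[\tau;\tau<\infty]\le\eta^{-1},\qquad \mathbb E[\tau^\theta;\tau<\infty]\le\eta^{-1}j^{-\alpha}.\tag{12}$$

Consider the points beyond the pointer that are owned by cells already colored. Let $B$ consist of those whose owner disagrees with the leader, and let $B'$ be the rest. Once cell $i$ has been colored in stage $i$, we have $g+|B|+|B'|=i$.

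After the first flip, each new cell receives the leader's color, so the first two moves leave $B$ unchanged. The set is also unchanged while the pointer crosses points that agree with the leader.

While the pointer crosses $B$, the potential $\Psi(B)$ decreases at rate $\omega_B(g)$, because $\omega_B(\gamma)$ depends only on the part of $B$ above $\gamma$. At rate $1/(g+\kappa i)$, a flip replaces $B$ by $B'$. The drift is therefore
$$-\omega_B(g)+\frac{\Psi(B')-\Psi(B)}{g+\kappa i},$$
which is nonpositive by Lemma A.3(c). The jump rates and $\Psi$ are bounded, so $\Psi(B)$ is a supermartingale from the first flip onwards.

Immediately after that flip, $\Psi(B)\le\tau^\theta$ by Lemma A.3(b). Writing $B_i$ for the set at the start of stage $i$, we obtain from (12) that
$$\mathbb E[\Psi(B_i);\tau<i]\le\eta^{-1}j^{-\alpha}.\tag{13}$$

**Step 4: Counting disagreements.** A cell $i\ne j$ can differ from the final color only if a flip occurs in stage $i$ or later. On $\{\tau<i\}$, the first such flip must occur while the pointer crosses $B_i$. Its rate at $\gamma\in B_i$ is at most
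$$\frac1{\gamma+\kappa i}\le\frac1{\eta(\gamma+i)}\le\frac{(\gamma+i)^{-\alpha}}{\eta\,i^\theta}\le\frac{\omega_{B_i}(\gamma)}{\eta\,i^\theta},$$
where the last step uses Lemma A.3(a) and $|B_i|\le i$.

By (13), the probability of a flip in stage $i$ or later is at most $P(i\le\tau<\infty)+\eta^{-2}i^{-\theta}j^{-\alpha}$. Sum over $i$, use (12), and add one for cell $j$. The expected number of disagreeing cells is at most
$$1+\eta^{-1}+\eta^{-2}j^{-\alpha}L^\alpha/\alpha ,$$
which proves (11).

**Step 5: Passing to the limit.** Let $x_l$ be the average of $h$ over cell $l$, so that $m_L(x)=\mathbb Eh(U)$. By (10) and (11),
$$\frac1L\sum_i|x_i-\mathbb Eh(U)|\le\frac3{\eta^2\alpha}\cdot\frac1L\sum_{j\ge2}|x_j-m_{j-1}(x)|\,(j/L)^{-\alpha}.$$
Write both sums as integrals over $u$, with index $\lceil Lu\rceil$. As $L\to\infty$, we have $x_{\lceil Lu\rceil}\to h(u)$ almost everywhere and in $L^1$. Since $P(V<u)\ge\eta u>0$, we also have
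$$m_{\lceil Lu\rceil-1}(x)\to\mathbb E[h(U)\mid V\le u]$$
whenever $u$ is not an atom of $V$. The right integrand is bounded by $2\|h\|_\infty u^{-\alpha}$, so dominated convergence completes the proof. ∎

### A.4 Theorem 2

*Proof.* Let $h=d(F_1-F_0)/d(F_1+F_0)$ and $m(t)=\mathbb E[h(Y)\mid\tilde Y\ge t]$. Then $\int h\,dF=0$ and $\int|h|\,dF=\mathrm{TV}(F_0,F_1)$. Assumption 2 gives $M_s=(1\pm h)M$ and $R_s=(1\pm m)R$. Together with Assumption 3, this yields
$$D=(h-m)M,\qquad M\ge\eta F.\tag{14}$$

Write $\bar F(t)=P(Y>t)$ and $Q(u)=\inf\{t:\bar F(t)\le u\}$. With $Z$ an independent uniform variable on $(0,1)$, put $U=\bar F(Y)+Z\,F\{Y\}$. Then $U$ is uniform and $Y=Q(U)$ almost surely.

Set $V=U$ if $\Delta=1$, and $V=\bar F(C)$ otherwise. The pair $(U,V)$ satisfies the hypotheses of Theorem 1. For $t=Q(u)$ we have, up to null sets,
$$\{V\le u\}=\{\tilde Y\ge t\}\setminus\{\Delta=1,\ Y=t,\ U>u\}.\tag{15}$$

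*Part 1.* If $D=0$, then $h=m$ holds $F$-almost everywhere by (14). On the set removed in (15), $h(Y)=h(t)$. Hence $\mathbb E[h(Y)\mid V\le u]=h(Q(u))$ for almost every $u$. Theorem 1, applied to $h\circ Q$ with $\theta=\theta_\eta/2$, gives $F_0=F_1$. The converse was noted in Section 2.

*Part 2.* For continuous $F$ the removed set is null, and $u=\bar F(t)\ge R(t)$. Theorem 1 and (14) give the first inequality in (2).

The variable $R(\tilde Y)$ is stochastically at least as large as a uniform variable, and $|D|\le2M$. Therefore, for $x>0$,
$$\int_{\{R\le x\}}R^{\theta-1}d|D|\le 2x^\theta/\theta.\tag{16}$$
The rest of the integral is at most $x^{\theta-1}\|D\|$. If $D\neq0$, taking $x=\|D\|$ gives the second inequality. If $D=0$, it is trivial.

*Part 3.* Use Lemma A.4 below with two distinct point masses $p_0,p_1$, on a grid with at least $L+2$ points, and apply Lemma A.2. In the resulting continuous model, $D$ vanishes outside the windows of $\mathcal T$. Thus $\|D\|\le w_0+w_1\le2\delta$, whereas $\mathrm{TV}(F_0,F_1)\ge c_1\delta^{\theta_\eta}$. Let $L\to\infty$. ∎

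### A.5 Theorem 3

Fix $\eta<1/2$, and let $q$ attain the infimum in (1). Write $\theta=\theta_\eta$ and $\rho=\rho(q)=q^{-\theta}$.

**Lemma A.4.** *Let $L\ge2$ and $\delta=q^{-L}$. Fix times $0<t_L<\dots<t_1$ and a finite set $\mathcal T\subset(t_1,1]$. For all laws $p_0,p_1$ on $\mathcal T$ with $\mathrm{TV}(p_0,p_1)\ge\epsilon_0$, there is a law satisfying Assumptions 2 and 3, with $Y\in\{t_1,\dots,t_L\}\cup\mathcal T$ and $C\in\{0,t_1,\dots,t_L,1\}$, such that:*

(a) *The observed law in study $s$ is $Q_s+w_sp_s$. The second term describes the observed events in $\mathcal T$, and $0<w_s\le\delta$. Neither $Q_s$ nor $w_s$ depends on $(p_0,p_1)$.*

(b) *The observed hazards agree at every $t_i$.*

(c) *The probabilities $F_s\{t_i\}$ depend neither on $(p_0,p_1)$ nor on the positions of the times. Moreover, $F_s(\mathcal T)\le2\delta$ and $|F_1\{t_L\}-F_0\{t_L\}|\ge c_1\delta^\theta$, where $c_1>0$ depends only on $\eta$.*

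*Proof.* Put $c=\epsilon_0/4$, $p=(p_0+p_1)/2$ and $\mathcal T_+=\{p_1>p_0\}$. The function
$$\phi=\frac12+\frac{2c}{\mathrm{TV}(p_0,p_1)}\big(\mathbf 1_{\mathcal T_+}-p(\mathcal T_+)\big)$$
takes values in $[0,1]$ and satisfies $\int\phi\,dp_s=\frac12\pm c$.

Let $u_i=q^{i-L}$ and $f_i=u_i-u_{i-1}$. Define
$$h_1=\frac{2c(1-\eta)}{1+\eta},\qquad h_2=\frac{\eta(q-1)}{1+\eta(q-1)}h_1,\qquad h_{i+1}=(1-\rho)h_i+\rho h_{i-1}\quad(i\ge2).$$
All $h_i$, and also $\bar h=\sum_{i=1}^Lf_ih_i$, lie in $[0,1/4]$. Let $\nu_s$ equal $\delta p_s$ on $\mathcal T$, and put $\nu_s\{t_i\}=f_i(1\pm h_i)$. Its total mass is $1\pm\bar h$.

For every $Y$, set $C=1$ with probability $\eta$. Otherwise censor as follows, with $t_{L+1}=t_{L+2}=0$.

- If $Y=t_i$, set $C=t_{i+2}$.
- If $Y\in\mathcal T$, set $C=t_1$ with probability $\phi(Y)$, and $C=t_2$ otherwise.

Part (a) holds with $w_s=\eta\delta/(1\pm\bar h)$, because the censored observations depend on $p_s$ only through $\int\phi\,dp_s$.

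For (b), we show that $E_i=\{Y>t_i,C\ge t_i\}$ has balance $h_i$. The event $E_1$ has mass $\delta(1+\eta)/2$, and $\nu_1(E_1)-\nu_0(E_1)=2c(1-\eta)\delta$. Its balance is thus $h_1$.

The event $E_2$ consists of all of $\mathcal T$, with mass $\delta$ and balance zero, and the uncensored part of atom $1$, with mass $\eta(q-1)\delta$. Its balance is thus $h_2$.

For $2\le i<L$, the event $E_{i+1}$ consists of $E_i$, the uncensored part of atom $i$, and the censored part of atom $i-1$. The first two pieces have balance $h_i$. The third has balance $h_{i-1}$, and its share of the mass is
$$\frac{(1-\eta)f_{i-1}}{u_{i-1}+\eta f_i}=\frac{(1-\eta)(1-1/q)}{1+\eta(q-1)}=\rho .$$
So $E_{i+1}$ has balance $h_{i+1}$, which proves (b).

The whole space consists of $E_L$, atom $L$, and the censored part of atom $L-1$. Therefore
$$|\bar h-h_L|=(1-\eta)f_{L-1}|h_{L-1}-h_L|=(1-\eta)f_{L-1}\,\rho^{L-2}|h_1-h_2| .$$
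Finally,
$$F_1\{t_L\}-F_0\{t_L\}=\frac{2f_L(h_L-\bar h)}{1-\bar h^2}.$$
Since $f_L=qf_{L-1}=1-1/q$ and $\rho^L=\delta^\theta$, the lower bound in (c) follows. The other claims in (c) are immediate from the definition of $\nu_s$. ∎

*Proof of Theorem 3.* Put $b=2400$ and $K'=\lfloor K/4\rfloor$. Let $L_0\ge2$ be a constant depending only on $\eta$, large enough that $2\delta\le c_1\delta^\theta/16$ whenever $\delta\le q^{-L_0}$. Let $L$ be the smallest integer with
$$L\ge L_0,\qquad 4bn\,q^{-L}<c_0K'^{2/3}.$$
Minimality and $K^{2/3}\le n$ give $\delta=q^{-L}\gtrsim K^{2/3}/n$. Also $L\lesssim\log(2n)$. For large enough $\Gamma_\eta$, condition (3) therefore gives $L\le K/4$ and $K'\ge K_0$.

Let $\mathcal T$ be the last $K'$ grid points, and let $t_{L-1},\dots,t_1$ be the grid points just before them. All of these exceed $1/2$. Consider the two choices $t_L=1/K$ and $t_L=\lfloor K/2\rfloor/K$, which are at least $1/4$ apart. By Lemma A.4(c), one of them satisfies
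$$\Big|\sum_it_i\big(F_1\{t_i\}-F_0\{t_i\}\big)\Big|\ge c_1\delta^\theta/8 .$$
Fix that choice, which does not depend on $(p_0,p_1)$. The set $\mathcal T$ contributes at most $2\delta$ to the difference in means. Hence every law from Lemma A.4 has
$$|\mu_1-\mu_0|\ge c_1\delta^\theta/16\gtrsim(K^{2/3}/n)^\theta .$$

The formula $Q_s+w_sp_s$ also defines an observed law when $p_0=p_1$. Its hazards at the $t_i$ do not depend on $(p_0,p_1)$, so they still agree. They agree on $\mathcal T$ as well, because no censoring is observed after $t_1$. By Lemma A.1, this law comes from a model on the grid that satisfies Assumption 1 and $F_0=F_1$.

Suppose that the test had power at least $0.1$ against every law from Lemma A.4. Given access to unknown laws $p_0,p_1$ on $\mathcal T$, simulate $b$ independent data sets of size $n$ from $Q_s+w_sp_s$. Declare $p_0\ne p_1$ if the test rejects on more than a fraction $0.075$ of them. By Hoeffding's inequality, this distinguishes $p_0=p_1$ from $\mathrm{TV}(p_0,p_1)\ge\epsilon_0$ with both errors at most $e^{-3}<0.05$.

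The expected number of draws needed from $p_0$ and $p_1$ is at most $bn\delta$. Abort if more than $4bn\delta$ are needed. By Markov's inequality, the errors remain below $0.3$, while fewer than $c_0K'^{2/3}$ draws are used. This contradicts Fact 1. ∎

### A.6 Theorem 4

*Proof.*

**Lower bounds.** Laws with $C\equiv1$ satisfy all three assumptions, and $r_K(n)\le2$ under (3). Fact 1 therefore gives a lower bound of order $r_K(n)$ for each of the three classes.

For $\eta<1/2$, Theorem 3 gives the additional term for $\mathcal I\cup\mathcal G$, since $|\mu_1-\mu_0|\le\mathrm{TV}(F_0,F_1)$. For $\eta\ge1/2$, that term is at most $r_K(n)$.

**Upper bound for $\mathcal G$.** Label half of the patients $s=0$ and half $s=1$. A patient labeled $s$ emits $k$ if $S=s$ and an event is observed at $k/K$, and emits $0$ otherwise. Under Assumption 2, the two symbol laws agree if $F_0=F_1$. Under Assumptions 2 and 3, their total variation distance is at least $\eta\,\mathrm{TV}(F_0,F_1)/2$. The closeness test gives $\varepsilon(\mathcal G)\lesssim r_K(n)$.

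**Level of Algorithm 1.** From now on we work in the continuous model of Lemma A.2, where $D(dt)=\chi\,dt/(2R)$. Let $T_0=0$. For $j\ge1$, let $T_j$ be the $(n_j+1)$-th largest follow-up time. Put $x_j=R(T_j)$.

Given $T_j$ and the indices of the retained patients, their observations are independent draws from the law conditioned on $\tilde Y>T_j$. The symbols are therefore conditionally independent, with
$$p_{j,s}(k)=\frac1{4x_j^2}\int_{W_k\cap(T_j,\infty)}a_sR_{1-s}\,dt\qquad(k\ge1).$$
Under the null in either model, $\chi=0$ and hence $p_{j,0}=p_{j,1}$. The level is at most $\sum_j\beta_j\le0.02$.

**A common stability bound.** We claim that every alternative satisfies
$$\mathrm{TV}(F_0,F_1)\lesssim\int R^{\theta-1}d|D|.\tag{17}$$
For $\mathcal I\cup\mathcal G$ we take $\theta=\theta_\eta$ if $\eta<1/2$, and $\theta=7/8$ otherwise. For $\mathcal I$ alone we take $\theta=7/8$. Under global censoring, (17) follows from Theorem 2.

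Under independent censoring, $\lambda_s=a_s/R_s$ is the true hazard. Up to the smaller right endpoint of $F_0$ and $F_1$, put $\lambda=\max_s\lambda_s$ and $\bar H(t)=\exp(-\int_0^t\lambda)$. Then $\int\lambda\bar H=1$. With $\bar F_s$ the survival function of $F_s$, Assumption 3 gives $\bar H\le\min_s\bar F_s\le\min_sR_s/\eta$. Hence
$$\mathrm{TV}(F_0,F_1)=1-\int\min_s(\lambda_s\bar F_s)\le\int|\lambda_1-\lambda_0|\bar H\le\frac1\eta\int\frac{|\chi|}{\max_sR_s}\le\frac2\eta\|D\| .$$
This implies (17) for every $\theta\in(0,1)$.

**Power of Algorithm 1.** For $j\ge1$, $x_j$ is the $(n_j+1)$-th smallest of $n$ independent uniform variables. Chebyshev's inequality for the corresponding binomial counts bounds each of $P(x_j<2^{-j}/800)$ and $P(x_j>800\cdot2^{-j})$ by $4/(800\,n2^{-j})$. Since $n2^{-J}\ge1$, with probability at least $0.98$,
$$2^{-j}/800\le x_j\le800\cdot2^{-j}\qquad\text{for all }j\le J.\tag{18}$$

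Let $\sigma_j=\mathrm{TV}(p_{j,0},p_{j,1})$. Because $\chi$ is constant on each window, $\int_{T_j}^\infty|\chi|\le8x_j^2\sigma_j$. Split the integral in (17) at the times $T_j$, and use (16) beyond $T_J$. On the event (18), this gives
$$\mathrm{TV}(F_0,F_1)\lesssim x_J^\theta+\sum_{j<J}x_{j+1}^{\theta-2}x_j^2\sigma_j\lesssim2^{-J\theta}+\sum_{j<J}2^{-j\theta}\sigma_j.\tag{19}$$

Put $d_j=\min(j,J-j)$. There are deterministic radii $\epsilon_j\lesssim(1+d_j)\,r_K(n2^{-j})$ such that, conditionally on $T_j$, the $j$-th test rejects with probability at least $1-\beta_j$ whenever $\sigma_j>\epsilon_j$. For a test that never rejects, we take $\epsilon_j=1$.

By a union bound, with probability at least $0.96$, (18) holds and every test with $\sigma_j>\epsilon_j$ rejects. By (19), the algorithm then rejects whenever $\mathrm{TV}(F_0,F_1)$ exceeds a sufficiently large constant times
$$2^{-J\theta}+\Big(\frac{K^{1/2}}n\Big)^{1/2}\sum_{j\le J}(1+d_j)2^{j(1/2-\theta)}+\Big(\frac{K^{2/3}}n\Big)^{3/4}\sum_{j\le J}(1+d_j)2^{j(3/4-\theta)}.$$

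For fixed $a\ne0$, we have $\sum_{j\le J}(1+d_j)2^{ja}=O(1+2^{Ja})$. For $a=0$, the sum is at most $(J+1)^2$. Since $2^{-J}\asymp K^{2/3}/n$, the displayed quantity is
$$\lesssim r_K(n)+(K^{2/3}/n)^\theta ,$$
with an extra factor $\log^2(2n)$ if $\theta\in\{1/2,3/4\}$. For $\theta=7/8$, the second term is at most $r_K(n)$. This proves the upper bounds for both $\mathcal I$ and $\mathcal I\cup\mathcal G$. ∎
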